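# PAC-Bayesian Bounds of Every Order for the Out-of-Bag Majority Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

We study out-of-bag guarantees for the weighted majority vote of a bagged ensemble in multiclass classification. The tandem bound of Masegosa et al. (2020) and its successors evaluate pairs of voters on the overlap of their validation sets. Being of second order, they can stay near $1/2$ for a vote that never errs, and raising the order to $k$ shrinks the overlaps exponentially in $k$. We prove a PAC-Bayesian bound of every order that uses no overlaps and has effective sample size proportional to $n/k$. It holds for arbitrary base learners and for all weightings simultaneously. Its dependence on the sample size, the order, and the KL divergence is optimal up to a constant. As a consequence, the risk of the vote is bounded by its out-of-bag margin loss, up to a remainder that vanishes for large samples and well spread weights.

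## 1 Introduction

Bagging and random forests (Breiman, 1996, 2001) train each voter on a random part of the sample and predict by a majority vote. The points left out of a voter's training set provide a validation set for it. Combined with PAC-Bayesian analysis, these out-of-bag sets make it possible to train an ensemble, tune its weights, and certify the result on a single sample, with no assumptions on the base learner (Thiemann et al., 2017; Lorenzen et al., 2019).

The quality of the certificate depends on how many voters it examines jointly. The first order bound is twice the average risk of a voter (Langford and Shawe-Taylor, 2002). Second order bounds look at pairs. They include the C-bounds (Lacasse et al., 2007; Germain et al., 2015) and the tandem bound of Masegosa et al. (2020), which was refined by Wu et al. (2021) and Wu and Seldin (2022). None of the second order bounds can go below the oracle C-bound, however much data is available.

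For voters that are independent of the sample, the remedy is to examine $k$ randomly drawn voters. This leads to margin bounds (Schapire et al., 1998; Langford et al., 2001) and to the binomial bound (Shawe-Taylor and Hardoon, 2009; Lacasse et al., 2010). Sharp margin bounds are now available for finite classes (Larsen and Schalburg, 2025) and for boosting over VC classes (Høgsgaard, 2026), but they pay for the capacity of the base class. Bounds based on randomized weights (Zantedeschi et al., 2021; Biggs et al., 2022; Bastian et al., 2026) accommodate trained voters by sample splitting, so that the members of a vote share one validation set. A bagged ensemble has no such set. If a point is left out with probability $q$, then $k$ voters share only about $nq^k$ validation points.

A different line of work analyzes bagging through stability. Elisseeff et al. (2005) rely on stability of the base learner. Soloff et al. (2024) and Barber and Samworth (2026) show that the bagged average of any bounded learner is stable under deletion of a typical point. This phenomenon also underlies our result. However, it concerns fixed weights and holds in a mean square sense, whereas weights tuned on the data call for exponential concentration.

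We let each sample point be judged by whichever of the $k$ voters did not train on it. The resulting losses are dependent, since a point that validates some voters trains the others. We show that their average nevertheless has sub-Gaussian tails, with effective sample size proportional to $nq/k$. This gives:

1. a PAC-Bayesian bound of every order for bagged ensembles (Theorem 4);
2. a matching lower bound (Theorem 5);
3. an out-of-bag margin bound for the weighted majority vote (Theorem 6).

For large samples and well spread weights, the margin bound is asymptotically at least as tight as the second order oracle bounds. In an example it tends to $0$ while they stay near $1/2$, and it needs exponentially fewer samples than the binomial bound evaluated on overlaps. To our knowledge, it is the first out-of-bag margin bound that holds for arbitrary base learners and uniformly over the weights. The constants are explicit but large, so the improvement concerns rates and limiting values.

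## 2 General problem setup

**Multiclass classification.** The sample $S=(Z_1,\dots,Z_n)$ consists of independent points $Z_i=(X_i,Y_i)$ from a distribution $D$ on $\mathcal X\times\mathcal Y$, where $2\le|\mathcal Y|<\infty$. We write $[n]=\{1,\dots,n\}$. We use $\mathrm{KL}$ for the Kullback-Leibler divergence and $\mathrm{kl}$ for its Bernoulli version. All maps are assumed measurable.

**Bagged ensembles.** Fix $q\in(0,1)$. Let $B_{ij}$, for $i\in[n]$ and $j\in[M]$, be independent Bernoulli$(q)$ variables, independent of $S$. Voter $j$ has the validation set $S_j=\{i:B_{ij}=1\}$ and is the classifier
$$h_j=A_j\big(S_j,(Z_i)_{i\notin S_j},\xi_j\big).$$
The learners $A_j$ are arbitrary and may differ between voters. The seeds $\xi_j$ are independent of each other and of $(S,B)$. The *out-of-bag voters* of point $i$ are $V_i=\{j:B_{ij}=1\}$. The Poisson bootstrap corresponds to $q=1/e$, and Section 4.3 treats the ordinary bootstrap.

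**Majority vote and margins.** For a distribution $\rho$ on $[M]$, the vote $\mathrm{MV}_\rho$ predicts a label with the largest total weight. Its risk is $L(\mathrm{MV}_\rho)=\mathbb P_D(\mathrm{MV}_\rho(X)\ne Y)$. For weights $u\in\mathbb R_+^M$ and $z=(x,y)$, the margin is
$$\mathrm{mg}(u,z)=\min_{y'\neq y}\sum_j u_j\,d_j(z,y'),\qquad d_j(z,y')=\mathbb 1(h_j(x)=y)-\mathbb 1(h_j(x)=y').$$
The *expected* and the *out-of-bag margin losses* are
$$L^\theta(\rho)=\mathbb P_D(\mathrm{mg}(\rho,Z)\le\theta),\qquad \hat L^\theta(\rho)=\frac1n\sum_{i=1}^n\mathbb 1\big(\mathrm{mg}(\rho^{(i)},Z_i)\le\theta\big),$$
where $\rho^{(i)}_j=\rho_jB_{ij}/q$. For any tie-breaking rule, $L(\mathrm{MV}_\rho)\le L^0(\rho)$.

**The tandem bound.** Let $\hat L(j,j')$ be the fraction of $S_j\cap S_{j'}$ on which both $h_j$ and $h_{j'}$ err, and let $n_{\min}=\min_{j,j'}|S_j\cap S_{j'}|$. Throughout, $\pi$ is a distribution on $[M]$ fixed in advance and $\delta\in(0,1)$. Our point of departure is the following result.

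**Theorem 1** (Masegosa et al., 2020, Theorem 9 and Section 4.3). *With probability at least $1-\delta$, every $\rho$ and every $\lambda\in(0,2)$ satisfy*
$$L(\mathrm{MV}_\rho)\le4\left(\frac{\mathbb E_{\rho^2}[\hat L(j,j')]}{1-\lambda/2}+\frac{2\,\mathrm{KL}(\rho\|\pi)+\ln(2\sqrt{n_{\min}}/\delta)}{\lambda(1-\lambda/2)\,n_{\min}}\right).$$

## 3 Oracle bounds of order $k$ for the majority vote

We replace the tandem loss by losses that can be evaluated when some voters are absent. A *committee* is a tuple $\mathbf j=(j_1,\dots,j_k)\in[M]^k$. A *loss of order $k$* assigns a value $f_{\mathbf j}(V,z)\in[0,1]$ to a committee, a set $V\subseteq[M]$ of present voters, and a point $z=(x,y)$. The value must be a fixed function of $\mathbf j$, of $z$, of the set $V\cap\{j_1,\dots,j_k\}$, and of the predictions $h_j(x)$ of the voters in that set.

Let $V^\circ$ contain each voter independently with probability $q$. Independently, let $J$ contain each voter with probability $1/2$. The expected and the out-of-bag versions of $f$ are
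$$L_f(\rho)=\mathbb E_{\mathbf j\sim\rho^k}\,\mathbb E_{V^\circ,J}\,\mathbb E_D\big[f_{\mathbf j}(V^\circ\setminus J,Z)\big],$$
$$\hat L_f(\rho)=\mathbb E_{\mathbf j\sim\rho^k}\,\frac1n\sum_{i=1}^n\mathbb E_J\big[f_{\mathbf j}(V_i\setminus J,Z_i)\big].$$
Dropping the random half $J$ is a device for the concentration proof. It will not appear in the final margin bound.

A loss that requires $k$ distinct voters to be present has expectation at most $(q/2)^k$, and for such losses nothing is gained over overlaps. A vote, in contrast, tolerates absences. Define
$$f^\gamma_{\mathbf j}(V,z)=\mathbb 1\Big(\min_{y'\ne y}T_{y'}\le\gamma\Big),\qquad T_{y'}=\frac2{qk}\sum_{r=1}^k\mathbb 1(j_r\in V)\,d_{j_r}(z,y').$$
The next theorem adapts the sampling argument of Schapire et al. (1998) to this loss.

**Theorem 2** (Order-$k$ Oracle Bound). *Let $a\in\mathbb R$, $\theta>0$, $f=f^{a+\theta/2}$, and*
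$$\eta=\exp\left(-\frac{q^2\theta^2}{32/k+8\|\rho\|_2^2}\right).$$
*Then*
$$L^a(\rho)-\eta\le L_f(\rho)\le L^{a+\theta}(\rho)+(|\mathcal Y|-1)\eta.$$
*The same inequalities hold with $\hat L$ in place of $L$ throughout.*

*Proof.* Fix the ensemble, $z$, and $y'$. For $V=V^\circ\setminus J$, the mean of $T_{y'}$ is $\sum_j\rho_jd_j(z,y')$. For $V=V_i\setminus J$ with $V_i$ fixed, it is $\sum_j\rho^{(i)}_jd_j(z,y')$.

In both cases we apply Hoeffding's lemma first to $\mathbf j$ given $V$, and then to the independent indicators $\mathbb 1(j\in V)$. This shows that $T_{y'}$ is sub-Gaussian with variance proxy $\frac4{q^2}\big(\frac1k+\frac14\|\rho\|_2^2\big)$. A deviation of $\theta/2$ in a given direction therefore has probability at most $\eta$.

If the corresponding margin at $z$ is at most $a$, the minimizing $y'$ gives $f=1$ with probability at least $1-\eta$. If it exceeds $a+\theta$, a union bound over $y'$ shows that $f=1$ has probability at most $(|\mathcal Y|-1)\eta$. Averaging over $z\sim D$, or over the sample points, completes the proof. ∎

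## 4 PAC-Bayesian bounds of order $k$ for the weighted majority vote

To relate $L_f$ to $\hat L_f$ we need a concentration inequality for a single committee. This is the main technical step. Put
$$\kappa_k=\frac{k\ln(|\mathcal Y|+1)}{q}.$$

**Theorem 3** (Out-of-Bag Concentration). *Fix a loss $f$ of order $k$ and a committee $\mathbf j$, and let*
$$\Psi_{\mathbf j}=\mathbb E_{V^\circ,J}\,\mathbb E_D\big[f_{\mathbf j}(V^\circ\setminus J,Z)\big]-\frac1n\sum_{i=1}^n\mathbb E_J\big[f_{\mathbf j}(V_i\setminus J,Z_i)\big].$$
*For every $s\ge0$, with probability taken over the sample, the splits, and the seeds,*
$$\mathbb P(\Psi_{\mathbf j}\ge s)\le3\exp\left(-\frac{ns^2}{5400\,\kappa_k}\right).$$

The proof occupies Appendices A and B. It relies on the fact that no learner sees the splits of the other learners.

### 4.1 A general bound for multiclass classification

**Theorem 4** (Order-$k$ PAC-Bayesian Bound). *Fix a loss $f$ of order $k$. With probability at least $1-\delta$, every distribution $\rho$ on $[M]$ satisfies*
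$$L_f(\rho)\le\hat L_f(\rho)+100\sqrt{\frac{\kappa_k\big(k\,\mathrm{KL}(\rho\|\pi)+\ln(5/\delta)\big)}{n}}.$$

*Proof.* We use the change of measure argument of McAllester (2003). Let $\phi_{\mathbf j}=n\max(\Psi_{\mathbf j},0)^2/(10^4\kappa_k)$. By Theorem 3,
$$\mathbb E[e^{\phi_{\mathbf j}}]\le1+3\int_0^\infty e^{u-u/0.54}\,du\le5.$$
By Markov's inequality, $\mathbb E_{\pi^k}[e^{\phi_{\mathbf j}}]\le5/\delta$ with probability at least $1-\delta$. On this event the Donsker-Varadhan inequality gives $\mathbb E_{\rho^k}[\phi_{\mathbf j}]\le k\,\mathrm{KL}(\rho\|\pi)+\ln(5/\delta)$ for all $\rho$. Since $L_f(\rho)-\hat L_f(\rho)=\mathbb E_{\rho^k}[\Psi_{\mathbf j}]$, Jensen's inequality yields the claim. ∎

Compared with the bound for voters that are independent of the sample, there is one additional factor $k$ under the root. This factor is necessary.

**Theorem 5** (Lower Bound). *Let $|\mathcal Y|=2$ and $q=1/2$. There is an absolute constant $k_0$ with the following property. For all integers $k\ge k_0$ and $1\le N\le n/k$, there exist $D$, $M$, learners, and a loss $f$ of order $k$ such that, for uniform $\pi$,*
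$$\mathbb E\left[\max_{\rho:\;k\,\mathrm{KL}(\rho\|\pi)\le3000N}\big(L_f(\rho)-\hat L_f(\rho)\big)\right]\ge\frac1{100}\sqrt{\frac{kN}{n}}.$$

See Appendix C for the proof. Integrating Theorem 4 over $\delta$ bounds the same expectation by a constant times $\sqrt{kN/n}$. The two results therefore match over the whole range $1\le N\le n/k$.

### 4.2 An out-of-bag margin bound

**Theorem 6** (Out-of-Bag Margin Bound). *With probability at least $1-\delta$, for all $\rho$, all $\theta\in(0,1]$, and all integers $k\ge1$,*
$$L(\mathrm{MV}_\rho)\;\le\;\hat L^\theta(\rho)+R\;\le\;L^{2\theta}(\rho)+2R,$$
*where*
$$R=|\mathcal Y|\exp\left(-\frac{q^2\theta^2}{32/k+8\|\rho\|_2^2}\right)+100\sqrt{\frac{\kappa_k\big(k\,\mathrm{KL}(\rho\|\pi)+\ln(20k^3/\delta)\big)}{n}}.$$

*Proof.* The loss $f^\gamma$ depends on $\gamma$ only through $\lfloor qk\gamma/2\rfloor$, which takes at most $k$ values for $\gamma\in(0,3/2]$. For each $k$, apply Theorem 4 to these losses and to their complements $1-f^\gamma$, with confidence parameter $\delta/(2k^2(k+1))$. The failure probabilities sum to at most $\delta$.

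On the remaining event, $|L_{f^\gamma}(\rho)-\hat L_{f^\gamma}(\rho)|$ is at most the second term of $R$. Theorem 2 with $a=0$ then gives $L^0(\rho)\le\hat L^\theta(\rho)+R$. With $a=\theta$ it gives $\hat L^\theta(\rho)\le L^{2\theta}(\rho)+R$. ∎

The first inequality is the certificate. It is computed from the out-of-bag votes, with no enumeration of committees. The second inequality guarantees its tightness.

Take $k=\lceil64\ln n/(q\theta)^2\rceil$ and regard $q$ and $|\mathcal Y|$ as constants. Suppressing logarithmic factors in $n$ and $1/\theta$, the certificate reads
$$L(\mathrm{MV}_\rho)\le\hat L^\theta(\rho)+|\mathcal Y|\,e^{-q^2\theta^2/(16\|\rho\|_2^2)}+\tilde O\left(\sqrt{\frac{\mathrm{KL}(\rho\|\pi)}{\theta^4n}+\frac{\ln(e/\delta)}{\theta^2n}}\right).$$
For uniform weights, the middle term decays exponentially in $M$.

### 4.3 Ensemble construction

The ordinary bootstrap draws $n$ indices with replacement for each voter. Its out-of-bag sets $O_j$ have expected size $nq_0$, where $q_0=(1-1/n)^n$. To apply our bounds, it suffices to trim these sets slightly. The voters themselves are unchanged.

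**Lemma 7.** *Let $0<q<q_0$. Draw independent $v_j\sim\mathrm{Bin}(n,q)$, and let $S_j$ be a uniformly random subset of $O_j$ of size $\min(v_j,|O_j|)$. With these validation sets, Theorems 4 and 6 hold with probability at least $1-\delta-Me^{-n(q_0-q)^2}$.*

*Proof.* Consider a modified ensemble in which, whenever $v_j>|O_j|$, the set $S_j$ is a uniform $v_j$-subset of $[n]$ and $h_j$ is a fixed constant classifier. Now $S_j$ has a permutation invariant law and a binomial size, so its indicators are independent Bernoulli$(q)$ variables. The learner can use its seed to draw the bootstrap indices from their conditional law given $S_j$, and it never uses a point of $S_j$. Hence the modified ensemble fits Section 2.

The variable $v_j-|O_j|$ has mean $-n(q_0-q)$. It is a function of $2n$ independent variables, each of which changes it by at most one. By McDiarmid's inequality it is positive with probability at most $e^{-n(q_0-q)^2}$. A union bound over $j$ controls the probability that the two ensembles differ. ∎

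### 4.4 Comparison of the bounds

Let $W=\sum_j\rho_j\mathbb 1(h_j(X)\ne Y)$. The bounds of Masegosa et al. (2020), Wu et al. (2021), and Wu and Seldin (2022) are upper estimates of the oracle quantities
$$\frac{\mathbb E_D[(W-\mu)^2]}{(1/2-\mu)^2},\qquad\mu<1/2.\tag{1}$$
The choice $\mu=0$ corresponds to Theorem 1. When $\mathbb E_D[W]<1/2$, the best choice of $\mu$ gives the oracle C-bound.

**Large samples and ensembles.** Since $\mathrm{mg}(\rho,Z)\ge1-2W$, Theorem 6 and Markov's inequality give, for every $\mu<1/2-\theta$,
$$\hat L^\theta(\rho)+R\le\mathbb P_D(W\ge1/2-\theta)+2R\le\frac{\mathbb E_D[(W-\mu)^2]}{(1/2-\theta-\mu)^2}+2R.$$
Suppose that $n\to\infty$, $\|\rho\|_2\to0$, and $\mathrm{KL}(\rho\|\pi)=o(n)$. Then we can let $\theta\to0$ and $k\to\infty$ so that $R\to0$. For every fixed $\mu$, our empirical bound is thus at most the oracle value (1) plus $o(1)$.

**A separating example.** Take binary labels, uniform $\rho=\pi$, a small $\theta$, and $M\ge\theta^{-2}$ such that $(1/2-2\theta)M$ is an integer. Suppose that no voter errs on half of the space, and exactly $(1/2-2\theta)M$ voters err at each point of the other half. Then $L(\mathrm{MV}_\rho)=L^{2\theta}(\rho)=0$.

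- The first order oracle bound equals $1/2-2\theta$. The oracle C-bound equals $\frac12-\frac{4\theta}{1+16\theta^2}$. So all the bounds based on (1) stay above $1/2-4\theta$ at every sample size.
- The binomial oracle bound is $2\,\mathbb E_D[\mathbb P(\mathrm{Bin}(k,W)\ge k/2)]$. By Pinsker's inequality it is at least $1/2-\theta\sqrt{8k}$. Reaching $1/4$ requires $k\ge1/(128\theta^2)$. The overlap of that many validation sets has expected size below one unless $n\ge\exp(\Omega(\theta^{-2}))$.
- The bound of Theorem 6 is at most $2R$. For fixed $q$ and $\delta$, it falls below any $\varepsilon>0$ with $M=O(\theta^{-2}\ln(1/\varepsilon))$ voters and $n=\tilde O(\theta^{-2}\varepsilon^{-2})$ points.

**Where the earlier bounds remain tighter.** Because of the constant $100$, Theorem 6 does not improve on the numerical values that Masegosa et al. report for tens of thousands of points. It also requires spread weights. In addition, Theorem 1 has a fast rate when the empirical loss is small, and it allows arbitrary data-independent splits. A union bound allows taking the smaller of the two certificates, at the price of replacing $\delta$ by $\delta/2$.

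## 5 Discussion

Out-of-bag certificates are not confined to the second order. With independent random splits, reusing the training sample to validate a committee of $k$ voters costs a factor of order $k$ in the sample size, and this cost is unavoidable in general. As a result, a large weighted forest can be certified close to its margin loss without held-out data.

Several questions remain open. Theorem 5 concerns general losses of order $k$, so the dependence on $\theta$ in Theorem 6 may be improvable. We also do not know whether Theorem 4 has a fast-rate version. Such a version, with smaller constants, would be the natural step towards numerical use.

## Appendix A. Two elementary inequalities

**Lemma A.1.** *Let $e_1,\dots,e_k\ge-1$ and $w\in[0,2]$. Put $E=\sum_je_j$ and $\Gamma=\sum_j(\sqrt{1+e_j}-1)^2$. Then*
$$w\Big(\prod_j(1+e_j)-1-E\Big)+4\Big(\prod_j\big(1+\tfrac{e_j}2\big)-1-\tfrac E2\Big)\ge-18\,\Gamma.$$

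*Proof.* Let $s_j=\sqrt{1+e_j}$. We use the inequality $\ln(1+u)\ge u-u^2/(1+u)$. For $u=e_j/2$,
$$\frac{u^2}{1+u}=\frac{(s_j-1)^2(s_j+1)^2}{2(1+s_j^2)}\le(s_j-1)^2.$$
Hence
$$\prod_j(1+e_j/2)\ge\exp(E/2-\Gamma).\tag{2}$$
In particular, the second summand in the lemma is at least $-4\Gamma$.

Suppose first that all $s_j\ge1/3$. Taking $u=s_j-1$ gives
$$\ln(1+e_j)=2\ln s_j\ge2(s_j-1)-6(s_j-1)^2=e_j-7(s_j-1)^2.$$
Thus $\prod_j(1+e_j)\ge1+E-7\Gamma$. The first summand is at least $-14\Gamma$, as required.

Otherwise $\Gamma\ge4/9$. If $E\le-1$, the first summand is nonnegative and we are done. If $E>-1$, it is at least $-2-2E$. By (2) and the inequality $e^y\ge2y+1/2$, the second summand is at least $2E-2-8\Gamma$. The total is at least $-4-8\Gamma\ge-17\Gamma$. ∎

**Lemma A.2.** *Let $q_1,\dots,q_k\in[0,1]$ and $x_j=q_j/q-1$. Let the random sets $V,V^\circ\subseteq[k]$ contain each $j$ independently with probability $q_j$ and $q$, respectively. For every function $w:2^{[k]}\to[0,2]$,*
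$$\mathbb E[w(V^\circ)]\prod_j(1+x_j)+4\prod_j\big(1+\tfrac{x_j}2\big)\ge4+\mathbb E[w(V)]+\sum_jx_j\big(2+\mathbb E[w(V\setminus\{j\})]\big)-\frac{18}q\sum_j\mathrm{kl}(q_j\|q).$$

*Proof.* Write $p=1-q$ and $p_j=1-q_j$. By continuity we may assume that all $p_j>0$. The variables $e_j=\mathbb 1(j\notin V)\,x_j/p_j$ are independent with means $x_j$. For $j\notin V$ we have $1+e_j=q_jp/(qp_j)\ge0$. Direct computation gives
$$\mathbb E\Big[w(V)\prod_j(1+e_j)\Big]=\mathbb E[w(V^\circ)]\prod_j(1+x_j),\qquad\mathbb E[w(V)e_j]=x_j\,\mathbb E[w(V\setminus\{j\})].$$
With $c_j=\sqrt{q_jq}+\sqrt{p_jp}$, we also have
$$q\,\mathbb E\big[(\sqrt{1+e_j}-1)^2\big]=\big(\sqrt{q_jp}-\sqrt{qp_j}\big)^2=1-c_j^2\le-2\ln c_j\le\mathrm{kl}(q_j\|q),$$
where the last step is Jensen's inequality. Apply Lemma A.1 with $w=w(V)$ and take expectations. ∎

## Appendix B. A proof of Theorem 3

We compare moments for $n$ and $n-1$ points, in the spirit of the cavity method (Aizenman et al., 2003). The proof also uses two familiar devices. One is the rectangle property from communication complexity (Kushilevitz and Nisan, 1997), by which independent parties remain independent given their messages. The other is decoupling by a random subset (de la Peña and Giné, 1999).

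Only the distinct members of the committee matter, and $\kappa_k$ increases with $k$. We may therefore assume that the voters are $1,\dots,k$. Drop the subscript $\mathbf j$ and write $\kappa=\kappa_k$,
$$g(V,z)=\mathbb E_J[f(V\setminus J,z)],\qquad L=\mathbb E_{V^\circ}\mathbb E_D[g(V^\circ,Z)],\qquad\Psi=L-\frac1n\sum_ig(V_i,Z_i).$$
Keeping $k$, $q$, $D$, and $f$ fixed, define
$$G(n,m)=\sup\mathbb E\big[(1+\Psi/10)^m\big],$$
where the supremum is over all learners and seed distributions for sample size $n$.

**Lemma B.1.** *For integers $n\ge2$ and $0\le m<\bar m$,*
$$G(n,m+1)\le\left(1+\frac{\ln2}{\bar m}+\frac{10\kappa\bar m}{n}\right)\max\{1,\;G(n,m),\;G(n-1,m)\}.$$

*Proof.* Fix the learners and let $\omega_j=((B_{ij})_{i\le n},\xi_j)$.

**Step 1: A tilted measure.** Independently of each other and of everything else, draw uniform indices $i_1,\dots,i_m\in[n]$ and copies $(V'_r,Z'_r)$, $r=0,\dots,m$, of the pair $(V^\circ,Z)$. Let $\mathcal P$ denote these draws together with $S$. Put $I=\{i_1,\dots,i_m\}$, $g'=g(V'_0,Z'_0)$, and
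$$U=\prod_{r=1}^m\left(1+\frac{g(V'_r,Z'_r)-g(V_{i_r},Z_{i_r})}{10}\right),\qquad\Phi=\mathbb E[U].$$
Then $\mathbb E[U\mid S,\omega]=(1+\Psi/10)^m$, so $\Phi\le G(n,m)$. Let $Q$ be the probability measure with density $U/\Phi$, and let $\varepsilon=\mathbb E_Q[\Psi]$. The quantity to be bounded is
$$\mathbb E\big[(1+\Psi/10)^{m+1}\big]=\Phi\,(1+\varepsilon/10).$$
The required bound is immediate unless
$$\varepsilon\ge0\qquad\text{and}\qquad\Phi\,(1+\varepsilon/10)\ge1,\tag{3}$$
so we assume (3).

Define the *record* $a_j$ of voter $j$ as follows. It lists $h_j(X'_r)$ for $r=0,\dots,m$. For $r=1,\dots,m$ it also lists $h_j(X_{i_r})$ if $B_{i_rj}=1$, and a blank otherwise. The joint record $a=(a_1,\dots,a_k)$ takes at most $(|\mathcal Y|+1)^{k(2m+1)}$ values. Let $\mathcal G$ be the $\sigma$-field generated by $(\mathcal P,a)$. Then $U$, $g'$, and $I$ are $\mathcal G$-measurable. In particular, conditional laws given $\mathcal G$ are the same under $\mathbb P$ and $Q$.

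Given $\mathcal P$, the $\omega_j$ are independent under $\mathbb P$, and $a_j$ is a function of $\omega_j$. Hence the $\omega_j$ are also independent given $\mathcal G$. Set
$$q_{ij}=\mathbb P(B_{ij}=1\mid\mathcal G),\qquad\psi_{ij}=\frac{B_{ij}}q-1,\qquad x_{ij}=\frac{q_{ij}}q-1.$$

**Step 2: Removing one point.** Fix $i$. For $V\subseteq[k]$, let $w_i(V)\in[0,2]$ be the mean of $1+g'-g(V,Z_i)$ when the predictions $h_j(X_i)$ are drawn independently from their laws given $\mathcal G$ and $B_{ij}=1$. If $q_{ij}=0$, any fixed law may be used. Define
$$R_i=\mathbb E_{V^\circ}[w_i(V^\circ)]\prod_j(1+x_{ij})+4\prod_j(1+x_{ij}/2),$$
$$F_i=5+g'-g(V_i,Z_i)+\sum_j\psi_{ij}\big(3+g'-g(V_i\setminus\{j\},Z_i)\big).$$
Given $\mathcal G$, the pairs $(B_{ij},h_j(X_i))$ are independent over $j$, and $g(V_i\setminus\{j\},Z_i)$ does not involve the $j$-th pair. Lemma A.2 therefore gives
$$R_i\ge\mathbb E[F_i\mid\mathcal G]-\frac{18}q\sum_j\mathrm{kl}(q_{ij}\|q).\tag{4}$$

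We claim that
$$\mathbb E[\mathbb 1(i\notin I)\,U R_i]\le5\,G(n-1,m).\tag{5}$$
For $\lambda\in[0,1]$, let $\mathbb E^\lambda$ denote expectation under the density $\prod_j(1+\lambda\psi_{ij})$. This density makes $B_{i1},\dots,B_{ik}$ independent Bernoulli$(q+\lambda(1-q))$ variables and leaves the other underlying independent variables unchanged.

Condition on $Z_i=z$ and on $i\notin I$. Regard $z$ as a part of each learner, and $B_{ij}$ as a part of the $j$-th seed. This is an admissible ensemble on the other $n-1$ points, and the $i_r$ are independent and uniform on those points. Consequently,
$$\mathbb E^\lambda[\mathbb 1(i\notin I)\,U]\le G(n-1,m).\tag{6}$$

By conditional independence given $\mathcal G$, the left-hand side of (5) equals
$$\mathbb E^1\big[\mathbb 1(i\notin I)\,U\,\big(1+g'-g(V^\circ,Z_i)\big)\big]+4\,\mathbb E^{1/2}[\mathbb 1(i\notin I)\,U],$$
where $V^\circ$ is drawn afresh. Under $\mathbb E^1$ no voter trains on $Z_i$. The voters and the variable $\mathbb 1(i\notin I)U$ are then jointly independent of the pairs $(V^\circ,Z_i)$ and $(V'_0,Z'_0)$. These two pairs have the same law, so the terms $g'$ and $g(V^\circ,Z_i)$ cancel in expectation. Now (5) follows from (6).

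Multiply (4) by $\mathbb 1(i\notin I)$, take expectations under $Q$, and average over $i$. We have $F_i\le6+4k(1-q)/q\le6k/q$ and $|I|\le m$. Moreover, $U$ does not involve $(V'_0,Z'_0)$, so $g'$ may be replaced by $L$ in $\mathbb E_Q[F_i]$. Using (5), we obtain
$$\frac{5\,G(n-1,m)}\Phi\ge5+\varepsilon+\mathbb E_Q[H]-\frac{6k\bar m}{qn}-\frac{18}{qn}\,\mathbb E_Q\Big[\sum_{i,j}\mathrm{kl}(q_{ij}\|q)\Big],\tag{7}$$
where
$$H=\frac1n\sum_{i,j}\psi_{ij}\big(3+L-g(V_i\setminus\{j\},Z_i)\big).$$

**Step 3: The entropy term.** The divergence of a law from a product measure is at least the sum of the divergences of its marginals. Conditioning on an event of probability $\alpha$ produces divergence at most $\ln(1/\alpha)$. Applied to $(B_{ij})_{i\le n}$, these facts give $\sum_i\mathrm{kl}(q_{ij}\|q)\le-\ln\mathbb P(a_j\mid\mathcal P)$.

The records are independent given $\mathcal P$, and (3) implies $U/\Phi\le1.1^{m+1}$. Also, $\mathbb E[1/\mathbb P(a\mid\mathcal P)]$ is at most the number of possible records. By Jensen's inequality,
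$$\mathbb E_Q\Big[\sum_{i,j}\mathrm{kl}(q_{ij}\|q)\Big]\le\ln\mathbb E_Q\Big[\frac1{\mathbb P(a\mid\mathcal P)}\Big]\le\bar m\big(0.1+2k\ln(|\mathcal Y|+1)\big).\tag{8}$$

**Step 4: The linear term.** For $l\in\{0,1\}$, let $H_l$ be $H$ with $L$ replaced by $l$. Since $H$ is affine in $L\in[0,1]$, we have $H\ge\min(H_0,H_1)$. The definition of $g$ gives $g(V\setminus\{j\},z)=2\,\mathbb E_J[\mathbb 1(j\in J)f(V\setminus J,z)]$. Therefore
$$H_l=\mathbb E_J\Big[\frac2n\sum_i\sum_{j\in J}\psi_{ij}\big(3+l-f(V_i\setminus J,Z_i)\big)\Big].$$

Under $\mathbb P$, condition on $J$, $S$, and $(\omega_j)_{j\notin J}$. The factors $3+l-f(V_i\setminus J,Z_i)\in[0,4]$ are then fixed. The $\psi_{ij}$ with $j\in J$ remain independent with their original law. For $u\ge0$, the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $\mathbb E[e^{-u\psi_{ij}}]\le e^{u^2/(2q)}$. Applying Jensen's inequality over $J$, we get for every $\beta>0$
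$$\mathbb E[e^{-\beta H}]\le\mathbb E[e^{-\beta H_0}]+\mathbb E[e^{-\beta H_1}]\le2\exp\left(\frac{32\beta^2k}{qn}\right).$$

The variable $H$ depends only on $(S,\omega)$. The marginal of $Q$ on $(S,\omega)$ has density $(1+\Psi/10)^m/\Phi$. By (3), its divergence from the marginal of $\mathbb P$ is
$$m\,\mathbb E_Q[\ln(1+\Psi/10)]-\ln\Phi\le\frac{(m+1)\varepsilon}{10}\le\frac{\bar m\varepsilon}{10}.$$
The Donsker-Varadhan inequality with $\beta=\bar m/5$ now yields
$$-\mathbb E_Q[H]\le\frac\varepsilon2+\frac{5\ln2}{\bar m}+\frac{6.4\,k\bar m}{qn}.\tag{9}$$

**Step 5: Conclusion.** Substitute (8) and (9) into (7). Since $36+(6+6.4+1.8)/\ln3\le50$,
$$\frac{5\,G(n-1,m)}\Phi\ge5+\frac\varepsilon2-\frac{5\ln2}{\bar m}-\frac{50\kappa\bar m}n.$$
Rearranging gives
$$\Phi\Big(1+\frac\varepsilon{10}\Big)\le G(n-1,m)+\Phi\Big(\frac{\ln2}{\bar m}+\frac{10\kappa\bar m}n\Big).$$
Together with $\Phi\le G(n,m)$, this proves the lemma. ∎

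*Proof of Theorem 3.* Let $1\le\bar m\le n/11$ be an integer and put $\Delta=(\ln2)/\bar m+11\kappa\bar m/n$. We have $G(\cdot,0)=1$ and $n-\bar m\ge10n/11$. Induction on $m$ with Lemma B.1 shows that $G(n',m)\le(1+\Delta)^m$ for all $m\le\bar m$ and $n'\ge n-\bar m+m$. In particular,
$$\mathbb E\big[(1+\Psi/10)^{\bar m}\big]\le2\exp(11\kappa\bar m^2/n).$$
This also holds for $\bar m=0$.

We may assume $s\le1$ and $n\ge5400\kappa$, since otherwise the theorem is trivial. Let $m_0=ns/(242\kappa)$ and $\bar m=\lfloor m_0\rfloor\le n/11$. Markov's inequality and $\ln(1+s/10)\ge s/11$ give
$$\mathbb P(\Psi\ge s)\le2\exp\left(\frac{11\kappa\bar m^2}n-\frac{\bar ms}{11}\right)=2\exp\left(\frac{11\kappa(\bar m-m_0)^2}n-\frac{ns^2}{5324\,\kappa}\right).$$
The theorem follows, because $2e^{11/5400}\le3$. ∎

## Appendix C. A proof of Theorem 5

**The construction.** Let $X$ be uniform on $[N]$ and let $Y$ be an independent uniform sign. Put $b=n/N\ge k$, $\varphi=b^{-1/2}$, and $\beta=k^{-1/2}$.

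The seed of voter $j$ contains independent uniform signs $\zeta_{jx}$, $x\in[N]$. Let $s_{jx}$ be the sum of the labels of its training points with input $x$. Using the rest of its seed, the voter draws $h_j(x)\in\{-1,1\}$ with mean $\frac12(\sin(2\varphi s_{jx})+\zeta_{jx})$. The loss is
$$f_{\mathbf j}(V,(x,y))=\frac12-\frac y2\cos\Big(\beta\sum_{r=1}^k\mathbb 1(j_r\in V)\,h_{j_r}(x)\Big).$$
Since $Y$ is independent of $X$, we have $L_f(\rho)=1/2$ for every $\rho$.

Given $S$, we will choose shifts $t_x\in[0,26/\sqrt k]$ and set $\rho_j\propto\prod_x(1+2t_x\zeta_{jx})$. For large $k_0$ these weights are positive.

**The limit of many voters.** Fix $S$ and let $M\to\infty$. The triples $(S_j,\zeta_j,h_j)$ are independent and identically distributed on a finite set, so the strong law of large numbers applies. Almost surely, the probability of a repeated index under $\rho^k$ tends to zero, and
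$$k\,\mathrm{KL}(\rho\|\pi)\to k\sum_x\mathrm{kl}\big(\tfrac12+t_x\,\big\|\,\tfrac12\big)\le4k\sum_xt_x^2\le2704N.$$

Let $n_x$ be the number of sample points with input $x$, and let $s_x$ be the sum of their labels. For $n_x\ge1$ define
$$\mu_x^\pm=\tfrac12(\cos\varphi)^{n_x-1}\sin(\varphi(s_x\pm1)).$$
Consider a point $i$ with $X_i=x$. In the limit, a voter drawn from $\rho$ lies in $V_i\setminus J$ with probability $1/4$. Given this event, its mean prediction at $x$ is $t_x+\mu_x^-$ if $Y_i=1$, and $t_x+\mu_x^+$ if $Y_i=-1$. This follows by multiplying the identities $\frac12(1+e^{2\mathrm i\varphi Y_l})=e^{\mathrm i\varphi Y_l}\cos\varphi$ over the other points $l$ with input $x$.

When the mean prediction is $\mu\in[-1,1]$, the limiting mean of the cosine in $f$ is
$$u(\mu)=\operatorname{Re}\Big[\big(\tfrac34+\tfrac14\cos\beta+\tfrac{\mathrm i}4\mu\sin\beta\big)^k\Big]\in[-1,1].$$
Therefore $L_f(\rho)-\hat L_f(\rho)\to\frac1{2n}\sum_xC_x$, where
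$$C_x=\frac{n_x+s_x}2\,u(t_x+\mu_x^-)-\frac{n_x-s_x}2\,u(t_x+\mu_x^+)\ge\frac{n_x}2\big(u(t_x+\mu_x^-)-u(t_x+\mu_x^+)\big)-|s_x|.$$
For $n_x=0$ we set $t_x=C_x=0$.

**The choice of the shifts.** Expanding the logarithm of the base of the power gives, uniformly over $|\mu|\le1$,
$$u'(\mu)=-\frac{\sqrt k}4\Big(e^{\mu^2/32-1/8}\sin\big(\mu\sqrt k/4\big)+O(k^{-1/2})\Big).$$
Furthermore,
$$\mu_x^+-\mu_x^-=(\cos\varphi)^{n_x-1}\cos(\varphi s_x)\sin\varphi,$$
which is at most $k^{-1/2}$ in absolute value.

The function $\mu\mapsto\sin(\mu\sqrt k/4)$ has period smaller than $26/\sqrt k$. We can therefore choose $t_x$ so that at $t_x+\mu_x^-$ it equals $1$ if $\mu_x^+\ge\mu_x^-$, and $-1$ otherwise. Between $t_x+\mu_x^-$ and $t_x+\mu_x^+$ it then keeps its sign and has magnitude at least $\cos(1/4)$. Since $\frac14e^{-1/8}\cos(1/4)>\frac15$, for large $k_0$ we obtain
$$u(t_x+\mu_x^-)-u(t_x+\mu_x^+)\ge\frac{\sqrt k}5\,|\mu_x^+-\mu_x^-|.$$
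It follows that
$$C_x\ge\frac{\sqrt k}{10}\,n_x(\cos\varphi)^{n_x-1}\cos(\varphi s_x)\sin\varphi-|s_x|.$$

**Averaging over the sample.** We have $\mathbb E|s_x|\le\sqrt b$ and $\mathbb E[\cos(\varphi s_x)\mid n_x]=(\cos\varphi)^{n_x}$. Since $n_x\sim\mathrm{Bin}(n,1/N)$,
$$\mathbb E\big[n_x(\cos^2\varphi)^{n_x-1}\big]=b\Big(1-\frac{\sin^2\varphi}N\Big)^{n-1}\ge b\Big(1-\frac1n\Big)^{n-1}\ge\frac be.$$
For large $k_0$ this gives
$$\mathbb E[C_x]\ge\frac{b\sqrt k}{10e}\sin\varphi\cos\varphi-\sqrt b\ge\frac{\sqrt{kb}}{40}.$$
The expected limiting gap is thus at least $\frac{N\sqrt{kb}}{80n}=\frac1{80}\sqrt{kN/n}$. The gaps are bounded, and $\rho$ almost surely satisfies the KL constraint for all large $M$. Fatou's lemma yields the theorem for a sufficiently large finite $M$. ∎
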